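# Drifting Outliers Can Be Exponentially Harder for Online PCA with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Principal Component Analysis (PCA) from contaminated samples, performed by an algorithm that cannot store them. Guarantees in this setting are usually proved for *stationary* outliers, which look alike in every batch. We ask whether they carry over to *drifting* outliers, whose fraction is fixed but whose distribution changes with time, obliviously to the algorithm. In general they do not.

For every constant $C$ and all large $p$, we construct a family of authentic distributions on $\mathbb R^p$, known to the algorithm, with two properties. With stationary outliers of any fixed fraction below $50\%$, $O(\log p)$ bits of memory and $\mathrm{poly}(p)$ samples recover the leading principal component exactly, with probability $0.99$. With drifting outliers of any fixed positive fraction, no algorithm with $p^C$ bits and $2^{p^C}$ samples does noticeably better than guessing. The family is heavy-tailed and built from a Reed–Solomon code, so the result rules out a general reduction and is not a lower bound for Gaussian data. Conversely, on a finite sample space, an algorithm with a free clock can always remove drift by reading an exponentially longer stream.

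## 1 Introduction

In this paper we ask which assumptions on the outliers an online robust estimator needs. A batch method keeps its data and can return to the same outliers until it has dealt with them. An online method keeps a short summary. What it learns about the outliers of one batch helps only if similar outliers appear later.

Feng, Xu, Mannor and Yan [1] proposed an online robust PCA algorithm whose storage does not grow with the number of samples. They assume that the outliers are mixed uniformly into the stream, so that every batch contains the same fraction of them. Their analysis uses more, since it measures successive estimates against one and the same list of outliers. The streaming algorithms of [3, 4] make this explicit by drawing all samples from one contaminated distribution. Thus there are two assumptions: the *fraction* of outliers is stable, and so is their *distribution*.

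With unlimited memory the second assumption is harmless, because the samples can be shuffled. One may hope that it is also harmless with limited memory. The authentic samples never change, so an outlier pattern that changes quickly can be averaged away, and one that changes slowly can be treated as fixed. If this could be made general, every low-memory guarantee for stationary outliers would extend to drifting ones.

We show that it cannot. We give a PCA problem that is solved exactly in logarithmic memory when fewer than half of the samples are stationary outliers. When the outliers drift, any fixed positive fraction of them defeats algorithms with a prescribed polynomial memory and an exponentially long stream. The outliers arrive at independent random positions, they are orthogonal to the true component, and they do not react to the algorithm. We also give a general reduction from drifting to stationary outliers on finite sample spaces, at an exponential cost in stream length. The worst-case price of drift is therefore exponential, up to a polynomial in the exponent.

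The lower bound rests on a general theorem. Suppose that a hidden word has sufficiently high bounded independence and is observed among decoys that are refreshed at every dyadic time scale. Then a small-memory algorithm cannot tell it from a uniformly random word, even after reading each symbol exponentially many times. To our knowledge, this gives the first separation between stationary and obliviously drifting outliers for bounded-memory estimation.

## 2 Related Work

Batch robust PCA in high dimensions was studied in [2] and brought online in [1]. Diakonikolas, Kane, Pensia and Pittas obtain nearly linear memory for robust mean estimation [3] and for sub-Gaussian robust PCA [4], in both cases for stationary contamination. They ask in [3] whether their bound for the mean survives when the outliers follow no fixed distribution and arrive in adversarial order. We do not settle that question. Our result shows that a positive answer must use the structure of the problem.

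Several results suggest that the adversary's extra freedom is cheap. Without a memory bound, adaptive and oblivious contamination are equivalent up to polynomial factors [5, 6]. That reduction subsamples the data, and it needs to hold the subsample. For online PCA without outliers, linear memory gives nearly optimal regret against every oblivious sequence [7].

Memory lower bounds are known in other models. Price and Xun [8] prove them for the top eigenvector of an arbitrary data stream, where the target depends on the adversary's points. Our target depends only on an i.i.d. authentic source. Raz [9] proves an exponential sample bound for learning parities in small memory, a problem that is already hard without contamination.

The works closest to our proof are those of Haramaty, Lee and Viola [10] and Forbes and Kelley [11]. They show that bounded independence plus noise fools product tests and read-once branching programs, and [10] deduces lower bounds for decoding Reed–Solomon codes. Those tests read each symbol once, whereas our algorithms reread it freely. From [11] we take the idea of writing each error as a low-degree prefix times a bounded suffix. We also use the random restriction method of [12]. Reed–Solomon codes serve as easy problems with high independence in [13]. Our general reduction applies the random-scale argument of Drucker [14] and Qiao and Valiant [15], and our algorithm uses a random threshold in the manner of [16].

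## 3 The Algorithm and the Adversary

### 3.1 Problem Setup

Let $D$ be the distribution of the authentic samples, and let $\lambda\in(0,1/2)$ be the outlier fraction.

**Definition 1** (Contamination). *The stream consists of $T$ batches of $b$ samples. All samples are independent, and those of batch $t$ have law $(1-\lambda)D+\lambda Q_t$. The laws $Q_t$ are fixed before the stream starts. The outliers are* stationary *if all $Q_t$ are equal, and* drifting *if the $Q_t$ are arbitrary.*

In both cases each sample is an outlier independently with probability $\lambda$, so the outliers are mixed uniformly.

**Definition 2** (Memory). *An $S$-bit algorithm, $S\ge1$, has $2^S$ states and a fixed initial state. After batch $t$ it moves to a new state by a randomized rule that may depend on $t$, on the current state and on the whole batch. Its output is a randomized function of the final state.*

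Thus the clock, the current batch and all computation are free.

We now define the authentic distributions. Let $\mathbb F$ be the field with $2^\ell$ elements, and let $\mathbb F^*$ be its $n=2^\ell-1$ nonzero elements. Identify field elements with the integers $0,\dots,n$ through their bits. Fix a dimension $3\le p\le n$, a degree bound $1\le k\le n$, and $\epsilon\in(0,1)$. The *label* of a pair $(i,v)\in\mathbb F^*\times\mathbb F$ is the vector
$$\nu(i,v)=\frac{2^\ell i+v}{2^{2\ell+1}}\,e_p\in\mathbb R^p .$$

Let $f$ be a polynomial over $\mathbb F$ of degree less than $k$, with $s:=f(0)\in\{1,\dots,p-1\}$. A sample from $D_f$ is

- the *spike* $\pm\epsilon^{-1/2}e_s$, with a random sign, with probability $\epsilon$;
- the label $\nu(i,f(i))$ of a uniform $i\in\mathbb F^*$, otherwise.

The algorithm knows this family but not $f$. The second moment matrix of $D_f$ is $e_se_s^T+\varsigma^2e_pe_p^T$ with $\varsigma^2\le1/4$, so the leading principal component (PC) is $e_s$. As in [1, 2], we measure a unit vector $\mathbf w$ by its Expressed Variance, which here is
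$$\mathrm{E.V.}=\langle\mathbf w,e_s\rangle^2 .$$
A guess among the $p-1$ candidates has expected E.V. $1/(p-1)$. When $\epsilon p$ is small, outliers can add equally frequent spikes in all candidate directions, and the PC must be found from the labels.

### 3.2 Algorithm for Stationary Outliers

Outliers can make a false label as frequent as a true one, but only at some of the positions $i$. Algorithm 1 interpolates $f(0)$ from the other positions. It cannot remember which positions these are, so it finds them again whenever it needs them.

---

**Algorithm 1** Online PCA for stationary outliers

**Input:** the stream, $\lambda$, and a failure probability $\beta\in(0,1/2)$.

**Initialization:** Put $\gamma=(1-2\lambda)/2$. Split $[\frac1{2n},\frac{1+\gamma}{2n}]$ into $\lceil4n/\beta\rceil$ intervals of equal length $2\eta$. Let $\vartheta$ be the midpoint of a random one. Put $m_1=\lceil\ln(4n^3/\beta)/(2\eta^2)\rceil$ and $u=0\in\mathbb F$.

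**Read**$(i)$: For each $v\in\mathbb F$ in turn, count the copies of $\nu(i,v)$ among $m_1$ new samples. Call $v$ *frequent* if the count exceeds $\vartheta m_1$. Return the frequent value if there is exactly one, and *ambiguous* otherwise.

**for** $i\in\mathbb F^*$ **do**

1. Set $v:=\mathrm{Read}(i)$. If it is ambiguous, go to the next $i$.
2. For each $j\in\mathbb F^*\setminus\{i\}$, if $\mathrm{Read}(j)$ is not ambiguous, set $v:=v\cdot j/(j-i)$.
3. Set $u:=u+v$.

**Return** $e_u$ if $1\le u\le p-1$, and $e_1$ otherwise.

---

### 3.3 The Drifting Adversary

Let $T=2^L$ with $L\ge1$. A *block* is a dyadic subinterval of $\{1,\dots,T\}$, so each $t$ lies in $L+1$ blocks. Put
$$\delta=\frac{\lambda}{4(L+1)},\qquad n_+=\lfloor(1+\lambda/2)n\rfloor .$$
Every block $I$ receives a *table* $\xi_I$ indexed by $\mathbb F^*$. All entries of all tables are independent. An entry is empty with probability $1-\delta$, and uniform in $\mathbb F$ otherwise.

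**Definition 3** (List stream). *Let $c=(c_i)_{i\in\mathbb F^*}$ be a word over $\mathbb F$. The list $\mathcal L_t$ is the multiset consisting of the $n$ pairs $(i,c_i)$ and the* decoys *$(i,\xi_I(i))$, for all blocks $I\ni t$ and all nonempty entries. Given $c$ and the tables, all samples are independent. A sample of batch $t$ equals each entry of $\mathcal L_t$ with probability $1/n_+$, and is* blank *otherwise. If $|\mathcal L_t|>n_+$, which we call an* overflow*, the whole batch is blank.*

An algorithm can outwait a decoy or treat it as permanent. The intuition is that, at whatever pace it works, some decoys live too long for the first approach and not long enough for the second.

## 4 Main Results

We first give the two sides of the separation.

**Theorem 1** (Stationary Case Performance). *Suppose that $k\le(1-2\lambda)n$ and $\epsilon\le(1-2\lambda)/4$. For every $D_f$ and all stationary outliers, Algorithm 1 returns $e_s$ with probability at least $1-\beta$. It uses $O(\log(n/\beta))$ bits and $O\big(n^7\log(n/\beta)/(\gamma\beta)^2\big)$ samples.*

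**Theorem 2** (Drifting Case Lower Bound). *Suppose that $\epsilon\le\lambda/(2p)$, $L\ge1$, $\tau\ge S+L$, and*
$$k-1\ \ge\ \frac{2^{15}\,\tau L^3\ell}{\lambda}+2b\ell .$$
*For every $S$-bit algorithm that reads at most $2^L$ batches of size $b$, there are a polynomial $f$ and drifting outliers, all orthogonal to the true PC, for which*
$$\mathbb E[\mathrm{E.V.}]\le\frac1{p-1}+2^{-\tau}.$$

**Corollary 1** (Exponential Separation). *Fix an integer $C\ge1$. Let $\ell$ be least with $n\ge p^{4C+1}$, and put $k=\lfloor n/\ell\rfloor$ and $\epsilon=1/(p\ell)$. For every fixed $\lambda\in(0,1/2)$ and all sufficiently large $p$:*

1. *With stationary outliers, $O(\log p)$ bits and $\mathrm{poly}(p)$ samples give $\mathrm{E.V.}=1$ with probability $0.99$.*
2. *With drifting outliers, every algorithm with $S\le p^C$, $b\le p^C$ and $T\le2^{p^C}$ has worst-case expected E.V. at most $1/(p-1)+2^{-p}$.*

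**Remark 1.** We note the following.

1. The family in Corollary 1 does not depend on $\lambda$. Within the stated resources, its breakdown point is $50\%$ for stationary outliers and $0$ for drifting ones. For $C\ge3$, the bound covers algorithms that keep a full covariance matrix to $O(\log p)$ bits per entry.
2. Only the order of the stream matters. Suppose that a drifting stream of $N$ samples is randomly permuted. Its first $m$ samples are then within total variation distance $m^2/N$ of independent samples from the time-averaged law. That law is a stationary contamination, so Algorithm 1 succeeds when $N$ is a large enough polynomial.
3. For this family and polynomial $T$, with $b=1$, Theorem 2 requires $n/\mathrm{polylog}(n)$ bits. This is tight up to logarithmic factors. Indeed, store the labels among $M=O_\lambda(n\log n)$ samples. By Chernoff's bound, with probability $0.99$ every true label occurs more than $(1+\gamma/2)M/(2n)$ times and there are at most $(1+\gamma/2)\lambda M$ outliers. Then at most $2\lambda n$ false labels are this frequent, and interpolation succeeds.

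Theorem 2 follows from a statement that mentions neither PCA nor polynomials. A random word is *$m$-wise uniform*, for $m\le n$, if any $m$ of its symbols are independent and uniform.

**Theorem 3** (Drift Hides Bounded Independence). *Let $\tau\ge S+L$, and let $c$ be $m$-wise uniform and independent of the tables, with*
$$m\ge \frac{2^{15}\tau L^3\ell}{\lambda}+2b\ell .$$
*Run any $S$-bit algorithm on the list stream of $c$. The law of its final state is within total variation distance $2\cdot4^{-\tau}$ of the law obtained from a uniform word.*

Next we show that an exponentially long stream always suffices. Here $b=1$.

**Theorem 4** (General Reduction). *Let $\mathcal A$ be an $S$-bit algorithm that reads $m\ge2$ samples from a finite set $\mathcal X$ with $|\mathcal X|\ge2$. Let $\beta>0$ and $H=\lceil m\ln|\mathcal X|/\beta^2\rceil$. There is an algorithm with $S+\lceil\log_2H\rceil+2$ bits that reads $m^H$ samples and has the following property. On any drifting $\lambda$-contamination of any $D$, its output is within total variation distance $\beta$ of a mixture of outputs of $\mathcal A$ on stationary $\lambda$-contaminations of $D$.*

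**Remark 2.** Theorem 4 uses the free clock of Definition 2. It applies to Algorithm 1, which distinguishes only the labels and "no label". For the family of Corollary 1 and memory $O(\log n)$, the number of samples needed under drift is therefore $\exp(n^{\Theta(1)})$.

**Discussion on the authentic distribution.** The distributions $D_f$ are constructed for the separation. They do not follow the model of [1], which has a spherically symmetric signal and Gaussian noise, and we prove no lower bound for that model. Large spikes are needed only to push the E.V. down to about $1/p$. For $p=3$ and $\epsilon=\min\{\lambda/6,(1-2\lambda)/4\}$, the samples are bounded by a constant depending on $\lambda$. Theorems 1 and 2 then separate E.V. $1$ from E.V. $1/2+o(1)$ as $n$ grows.

## 5 Proof of the Results

We outline the proof of Theorem 3. We first study the algorithm on a uniform word. Averaging over the table of a block makes the block's transition matrix nearly a low-degree polynomial in the word. Any prefix of the stream is a union of at most $L$ blocks, and a product of $L$ such matrices is still nearly of low degree. The low-degree parts of the successive state distributions therefore almost satisfy the algorithm's own recursion. This last assertion involves only low-degree polynomials, so it remains true for an $m$-wise uniform word.

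View $c$ as $n\ell$ signs, and write $g=\sum_\alpha\hat g(\alpha)\chi_\alpha$ for the Fourier expansion over sets $\alpha$ of bits. Write $g^{=j}$, $g^{\le K}$ and $g^{>K}$ for the parts of the indicated degrees, taken entrywise for vectors. Put
$$W=2^S,\qquad\theta=\frac{\lambda}{16L\ell},\qquad K=\Big\lceil\frac{512\,\tau L^2}{\theta}\Big\rceil .$$
Call $g$ *smooth* if $\sum_\alpha(1+\theta)^{|\alpha|}\hat g(\alpha)^2\le1$.

The first lemma uses the fact that a decoy and a true symbol look alike while the decoy lives.

**Lemma 1.** *Let $\xi$ be one table, and let $|F(c,\xi)|\le1$. Suppose that $F$ is unchanged when $c_i$ is exchanged with a nonempty entry $\xi(i)$. Then $g(c)=\mathbb E_\xi F(c,\xi)$ is smooth.*

The second lemma controls products. Its degree bound is polynomial in the number of factors, which is what makes the separation exponential.

**Lemma 2.** *Let $M_1(c),\dots,M_r(c)$, with $1\le r\le L$, be $W\times W$ stochastic matrices with smooth entries. Let $G$ be a row of $M_1\cdots M_r$, and let $\tau\ge S+L$. Then, for uniform $c$,*
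$$\mathbb E\|G^{>K}\|_2^2\le4\cdot64^{-\tau}.$$

Let the row vector $G_t$ be the law of the state after $t$ batches, given $c$ and the tables of all blocks not contained in $\{1,\dots,t\}$.

**Lemma 3.** *For every $0\le t\le T$ and every value of those tables, $\mathbb E\|G_t^{>K}\|_2^2\le4\cdot64^{-\tau}$ for uniform $c$.*

Complete proofs are given in the supplementary material.

## 6 Conclusions

We showed that a stable outlier fraction cannot in general replace a stable outlier distribution when memory is bounded. For a constructed PCA problem, drift raises the memory needed on polynomial streams from logarithmic to nearly that of storing a sufficient sample. With small memory, it raises the stream length from polynomial to exponential. An extension of a low-memory robust estimator to drifting outliers must therefore use the structure of its problem. We leave open the best power of $L$ in Theorem 2, and whether a similar separation holds for a standard statistical model.

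## References

[1] J. Feng, H. Xu, S. Mannor, S. Yan. Online PCA for contaminated data. *NIPS*, 2013.

[2] H. Xu, C. Caramanis, S. Mannor. Outlier-robust PCA: the high-dimensional case. *IEEE Trans. Inf. Theory*, 2013.

[3] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.

[4] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Nearly-linear time and streaming algorithms for outlier-robust PCA. *ICML*, 2023.

[5] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. *COLT*, 2022.

[6] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

[7] G. Buzaglo, D. Garber, E. Hazan, O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

[8] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. *FOCS*, 2024.

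[9] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[10] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.

[11] M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

[12] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.

[13] J. Holmgren, A. Wein. Counterexamples to the low-degree conjecture. *ITCS*, 2021.

[14] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

[15] M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.

[16] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 1999.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

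---

# Supplementary Material

## A Technical Lemmas

We use two standard facts from [17]. Norms of scalar functions are taken under the uniform measure.

**Fact 1** (Hypercontractivity). *If $g$ has degree at most $j$ and $q\ge2$, then $\|g\|_q\le(q-1)^{j/2}\|g\|_2$.*

**Fact 2** (Random restrictions). *Let $\rho$ leave each bit free independently with probability $\sigma$, and fix the other bits uniformly. Let $g_\rho$ be the restricted function. For every function $\phi$,*
$$\mathbb E_\rho\sum_\alpha\phi(|\alpha|)\,\hat g_\rho(\alpha)^2=\sum_\alpha\hat g(\alpha)^2\,\mathbb E\,\phi\big(\mathrm{Bin}(|\alpha|,\sigma)\big).$$

## B Proof of Lemma 1

Let $c$ be uniform. Obtain $(c',\xi')$ from $(c,\xi)$ by exchanging $c_i$ and $\xi(i)$ with probability $1/2$, independently at each nonempty entry. Then $(c',\xi')$ has the same law as $(c,\xi)$, and $F(c',\xi')=F(c,\xi)$. Let $c''$ be a second copy of $c'$, independent of it given $(c,\xi)$. For any function $h$, the Cauchy–Schwarz inequality gives
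$$\mathbb E[gh]=\mathbb E[F(c,\xi)h(c')]\le\Big(\mathbb E\big[\mathbb E[h(c')\mid c,\xi]^2\big]\Big)^{1/2}=\big(\mathbb E[h(c')h(c'')]\big)^{1/2}.$$

The pairs $(c_i',c_i'')$ are independent over $i$. With probability $1-\delta/2$ such a pair consists of two copies of one uniform symbol. Otherwise it consists of two independent uniform symbols. Let $\mathrm{wt}(\alpha)$ be the number of symbols that $\alpha$ meets. Then
$$\mathbb E[h(c')h(c'')]=\sum_\alpha(1-\delta/2)^{\mathrm{wt}(\alpha)}\hat h(\alpha)^2 .$$

Choose $\hat h(\alpha)=(1-\delta/2)^{-\mathrm{wt}(\alpha)}\hat g(\alpha)$. The two displays give $X\le\sqrt X$ for
$$X=\sum_\alpha(1-\delta/2)^{-\mathrm{wt}(\alpha)}\hat g(\alpha)^2,$$
so $X\le1$. Finally, $\mathrm{wt}(\alpha)\ge|\alpha|/\ell$, and $(1-\delta/2)^{-1/\ell}\ge1+\delta/(2\ell)\ge1+\theta$. Hence $g$ is smooth. $\square$

## C Proof of Lemma 2

Put
$$B=32L,\qquad\sigma=\theta/B,\qquad Z=2^{4\tau},\qquad\kappa=8\tau L,$$
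and let $\rho$ be a random restriction with parameter $\sigma$. For every entry $g$ of the matrices, Fact 2 and smoothness give
$$\mathbb E_\rho\sum_\alpha B^{|\alpha|}\hat g_\rho(\alpha)^2=\sum_\alpha\big(1+\sigma(B-1)\big)^{|\alpha|}\hat g(\alpha)^2\le1 .$$
Call $\rho$ *good* if $\sum_\alpha B^{|\alpha|}\hat g_\rho(\alpha)^2\le Z^2$ for every entry. There are at most $LW^2\le2^{2\tau}$ entries. By Markov's inequality, $\rho$ fails to be good with probability at most $2^{-6\tau}$.

Fix a good $\rho$. By Fact 1, every restricted entry satisfies
$$\|g_\rho^{=j}\|_{2r}\le(2L)^{j/2}B^{-j/2}Z=4^{-j}Z .$$
Take a product $g_1\cdots g_r$ of restricted entries, and expand each factor by degree. The terms $g_1^{=j_1}\cdots g_r^{=j_r}$ with $j_1+\dots+j_r\le\kappa$ have degree at most $\kappa$. Hölder's inequality, applied to the other terms, gives
$$\|(g_1\cdots g_r)^{>\kappa}\|_2\le Z^r\sum_{j_1+\dots+j_r>\kappa}4^{-(j_1+\dots+j_r)}\le(2Z)^r\,2^{-\kappa}.$$
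The entries of $G_\rho$ together contain $W^r$ such products. Since $2WZ\le2^{5\tau}$,
$$\big(\mathbb E\|G_\rho^{>\kappa}\|_2^2\big)^{1/2}\le(2WZ)^L\,2^{-\kappa}\le2^{-3\tau}.$$

For every other $\rho$ we have $\mathbb E\|G_\rho^{>\kappa}\|_2^2\le1$, because $G$ is a probability vector. Averaging over $\rho$ and using Fact 2 again,
$$\sum_\alpha\|\hat G(\alpha)\|_2^2\,\Pr\big[\mathrm{Bin}(|\alpha|,\sigma)>\kappa\big]\le2\cdot2^{-6\tau}.$$
If $|\alpha|>K$, the binomial has mean at least $K\sigma\ge2\kappa\ge16$. By Chebyshev's inequality it exceeds $\kappa$ with probability at least $3/4$. Therefore $\mathbb E\|G^{>K}\|_2^2\le\frac83\cdot64^{-\tau}$. $\square$

## D Proof of Lemma 3

Let $A_t$ be the stochastic matrix of the algorithm's move on batch $t$, given $c$ and all tables. It depends on them only through the multiset $\mathcal L_t$. For a block $I$, let $M_I$ be the average of the ordered product $\prod_{t\in I}A_t$ over the tables of all blocks contained in $I$, including $I$ itself. This is a stochastic matrix that depends on $c$ and on the tables of the blocks strictly containing $I$.

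Fix the latter tables. Exchanging $c_i$ with a nonempty entry $\xi_I(i)$ changes none of the lists $\mathcal L_t$ with $t\in I$. The product is therefore unchanged, and so is its average over the tables of the proper sub-blocks of $I$. By Lemma 1, every entry of $M_I$ is smooth.

For $t=0$ the vector $G_t$ is constant and there is nothing to prove. For $t\ge1$, the prefix $\{1,\dots,t\}$ is the disjoint union of its maximal blocks $I_1,\dots,I_r$, listed in time order, with $r\le L$. A block strictly containing some $I_a$ is not contained in the prefix, so its table is among those fixed in $G_t$. Tables lying within different $I_a$ are independent. Hence $G_t$ is the row of $M_{I_1}\cdots M_{I_r}$ indexed by the initial state, and Lemma 2 applies. $\square$

## E Proof of Theorem 3

Let $\mu$ be the law of the given word, and let $U$ be the uniform law. Expectations $\mathbb E_\mu$ and $\mathbb E_U$ also average over the independent tables.

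For a row vector $V$ depending on $c$ and the tables, let $\mathcal T_tV$ be the average of $VA_t$ over the tables of the blocks that end at $t$, with $c$ held fixed. We use three properties.

(i) $G_t=\mathcal T_tG_{t-1}$. Indeed, $A_t$ involves only blocks containing $t$, whose tables are fixed in $G_{t-1}$.

(ii) For every law of $c$, the operator $\mathcal T_t$ increases neither $\mathbb E\|V\|_1$ nor $\mathbb E\|V\|_1^2$. This follows from Jensen's inequality, since $A_t$ is stochastic.

(iii) $\mathcal T_t$ raises the degree in $c$ by at most $b\ell$. To see this, fix the tables, which fixes $|\mathcal L_t|$. The probability that one sample takes a given value then depends on at most one symbol of $c$. So the probability of a given batch has degree at most $b\ell$, and hence so does $A_t$.

Define
$$\Delta_t=G_t^{>K},\qquad R_t=G_t^{\le K}-\mathcal T_t\big(G_{t-1}^{\le K}\big).$$
By (i),
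$$\Delta_t=\mathcal T_t\Delta_{t-1}-R_t,\qquad\Delta_0=0. \tag{1}$$

We first bound $R_t$ under $U$. Lemma 3 gives $(\mathbb E_U\|\Delta_t\|_1^2)^{1/2}\le2\sqrt W\,8^{-\tau}$. By (1) and (ii),
$$\big(\mathbb E_U\|R_t\|_2^2\big)^{1/2}\le\big(\mathbb E_U\|R_t\|_1^2\big)^{1/2}\le4\sqrt W\,8^{-\tau}.$$

We next transfer this bound to $\mu$. By (iii), for fixed tables $\|R_t\|_2^2$ is a polynomial in $c$ of degree at most
$$2K+2b\ell\le\frac{2^{14}\tau L^3\ell}{\lambda}+2+2b\ell\le m .$$
Each of its monomials meets at most $m$ symbols, so its mean is the same under $\mu$ and $U$. Thus
$$\mathbb E_\mu\|R_t\|_1\le\sqrt W\big(\mathbb E_\mu\|R_t\|_2^2\big)^{1/2}\le4W8^{-\tau}.$$

Now apply (1) and (ii) under $\mu$. Since $TW\le2^\tau$,
$$\mathbb E_\mu\|\Delta_T\|_1\le\sum_{t=1}^T\mathbb E_\mu\|R_t\|_1\le4TW8^{-\tau}\le4\cdot4^{-\tau}.$$
Finally, $\mathbb E_\mu G_T^{\le K}=\mathbb E_UG_T^{\le K}=\mathbb E_UG_T$. Hence
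$$\|\mathbb E_\mu G_T-\mathbb E_UG_T\|_1\le4\cdot4^{-\tau}.$$
These two vectors are the laws of the final state, and total variation distance is half of the $\ell_1$ distance. $\square$

## F Proof of Theorem 2

By adding idle steps, we may assume that $T=2^L$. Choose $s$ uniformly in $\{1,\dots,p-1\}$. Choose $f$ uniformly among the polynomials of degree less than $k$ with $f(0)=s$, and put $c_i=f(i)$. Given $s$, the word $c$ is $(k-1)$-wise uniform, because a polynomial of degree less than $k$ is determined by arbitrary values at $0$ and at any $k-1$ other points.

Convert each sample of the list stream into a vector, independently, as follows. With probability $(1-\lambda)\epsilon(p-1)$, which is at most $\lambda/2$, output a uniform one of the $2(p-1)$ spikes $\pm\epsilon^{-1/2}e_j$, $j<p$. Otherwise output $\nu(i,v)$ for a pair $(i,v)$, and $-e_p/2$ for a blank. This conversion uses neither $s$ nor any memory.

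*The converted stream is a valid contamination.* Fix $f$ and tables with no overflow, and let $P_t$ be the law of a converted sample of batch $t$. Each spike has mass $(1-\lambda)\epsilon/2$. Each true label has mass at least
$$\frac{1-\lambda/2}{(1+\lambda/2)n}\ge\frac{1-\lambda}{n}.$$
Hence $Q_t=(P_t-(1-\lambda)D_f)/\lambda$ is a probability measure. It gives no mass to the two spikes along $e_s$, so it is supported on $e_s^\perp$.

*Overflow is rare.* The number of decoys at time $t$ is binomial with mean $\lambda n/4$. An overflow requires more than $\lambda n/2$ of them, which has probability at most $e^{-\lambda n/12}$ by Chernoff's bound. The hypothesis and $k\le n$ give $\lambda n\ge2^{15}\tau$. So the probability of any overflow is at most $2^Le^{-\lambda n/12}\le4^{-\tau}$.

*The output is nearly independent of $s$.* Apply Theorem 3 to the conversion followed by the algorithm. For each $s$, the output $\mathbf w$ is within distance $2\cdot4^{-\tau}$ of a random unit vector $\mathbf w_0$ whose law does not depend on $s$. Since $\sum_s\langle\mathbf w_0,e_s\rangle^2\le1$,
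$$\mathbb E\langle\mathbf w,e_s\rangle^2\le\frac1{p-1}+2\cdot4^{-\tau}.$$

Conditioning on the absence of overflow raises the mean of a $[0,1]$-valued variable by at most $4^{-\tau}$. Therefore some $f$ and some overflow-free tables give expected E.V. at most $1/(p-1)+3\cdot4^{-\tau}$. As $\tau\ge2$, we have $3\cdot4^{-\tau}\le2^{-\tau}$. $\square$

## G Proof of Theorem 1

Let $P(i,v)$ be the probability of the label $\nu(i,v)$ under the stationary law. Every true label satisfies
$$P(i,f(i))\ge\frac{(1-\lambda)(1-\epsilon)}n\ge\frac{1+\gamma}{2n}>\vartheta .$$
The false labels have total mass at most $\lambda$, so at most $2\lambda n$ of them have mass above $\vartheta$. Let $\mathcal I$ be the set of positions at which no false label has mass above $\vartheta$. Then $|\mathcal I|\ge(1-2\lambda)n\ge k$.

At most $2n$ labels have mass at least $1/(2n)$. With probability at least $1-\beta/2$, the interior of the chosen interval therefore contains none of the numbers $P(i,v)$. In that case $|P(i,v)-\vartheta|\ge\eta$ for all pairs.

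The algorithm calls Read at most $n^2$ times, and so makes at most $2n^3$ counts. By Hoeffding's inequality, each count falls on the wrong side of $\vartheta m_1$ with probability at most $e^{-2m_1\eta^2}\le\beta/(4n^3)$. Hence, with probability at least $1-\beta$, every call Read$(i)$ returns $f(i)$ if $i\in\mathcal I$ and is ambiguous otherwise. Lagrange's formula then gives
$$u=\sum_{i\in\mathcal I}f(i)\prod_{j\in\mathcal I\setminus\{i\}}\frac j{j-i}=f(0)=s .$$

Since $\eta=\Theta(\gamma\beta/n^2)$, the number of samples, at most $2n^3m_1$, is as claimed. The algorithm stores a constant number of field elements and counters. As $\gamma\ge1/(2n)$, each has $O(\log(n/\beta))$ bits. $\square$

## H Proof of Corollary 1

We have $\ell=\Theta(\log p)$, $k\le n/\ell$ and $\epsilon p=1/\ell$. For large $p$, the hypotheses of Theorem 1 therefore hold, and part 1 follows with $\beta=0.01$.

For part 2, take $L=p^C$ and $\tau=2p^C$. For large $p$ we have $\epsilon\le\lambda/(2p)$. The right-hand side of the condition in Theorem 2 is $O(p^{4C}\log p/\lambda)$, while $k=\Omega(p^{4C+1}/\log p)$. So Theorem 2 applies. $\square$

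## I Proof of Theorem 4

For $0\le j\le H$, divide the stream into consecutive *level-$j$ windows* of length $m^j$. Choose $j$ uniformly from $\{1,\dots,H\}$, and choose a level-$j$ window $I$ uniformly. Pass to $\mathcal A$ one uniformly chosen sample from each of the $m$ level-$(j-1)$ windows $I_1,\dots,I_m$ within $I$.

This requires storing only $j$, two flags and the state of $\mathcal A$. At the start of the $a$-th level-$j$ window, with probability $1/a$, reset $\mathcal A$ and mark the window active. Otherwise mark it inactive. The last active window is then uniform. In each subwindow of an active window, as long as no sample has been taken, take the current one with probability equal to the reciprocal of the number of samples remaining, the current one included.

Let $P_I$ be the average of the sample laws over $I$. It is a $\lambda$-contamination of $D$. Given $j$ and $I$, the input of $\mathcal A$ has law $P_{I_1}\otimes\dots\otimes P_{I_m}$. With $\mathrm{Ent}$ denoting Shannon entropy in nats,
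$$\mathrm{KL}\big(P_{I_1}\otimes\dots\otimes P_{I_m}\,\big\|\,P_I^{\otimes m}\big)=m\,\mathrm{Ent}(P_I)-\sum_{a=1}^m\mathrm{Ent}(P_{I_a}).$$

Let $h_j\in[0,\ln|\mathcal X|]$ be the average of $\mathrm{Ent}(P_I)$ over the level-$j$ windows. The mean of the divergence over $j$ and $I$ is
$$\frac mH\sum_{j=1}^H(h_j-h_{j-1})\le\frac{m\ln|\mathcal X|}H\le\beta^2 .$$
By the inequalities of Pinsker and Jensen, the input of $\mathcal A$ is within total variation distance $\beta$ of the mixture $\mathbb E_{j,I}\,P_I^{\otimes m}$. The same bound holds for its output. $\square$
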